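# Approximation schemes with few insertions per item for the parametric knapsack problem

Claude

*Autonomous unpublished manuscript*

**Keywords:** Parametric optimization problems; Approximation algorithms; Recourse; Independence systems

**Abstract.** In the parametric 0–1 knapsack problem, the profits are affine functions of one real parameter, with coefficients of arbitrary sign. We ask how often a single item has to be inserted into the knapsack if the parameter runs through the real line and the packing must be $(1-\epsilon)$-approximate throughout. The known FPTAS gives a bound of $\mathcal O(n^2/\epsilon)$ for $n$ items.

We show that the dependence on $n$ can be removed entirely: the worst-case number of insertions per item is $(1\pm\mathcal O(\sqrt\epsilon))\cdot\frac1\epsilon\ln\frac1\epsilon$. The upper bound holds for all independence systems, and for the knapsack problem it is attained by a parametric FPTAS. One insertion per item suffices for a $1/3$-approximation. Pairwise disjoint packings suffice for a $1/4$-approximation, and in general for no better ratio. For unit weights and, more generally, for matroids, the worst-case number of insertions per item drops to between $\Omega(\epsilon^{-1/2})$ and $\mathcal O(\epsilon^{-1/2}\log\frac1\epsilon)$.

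## 1. Introduction

An instance of the (linear) parametric 0–1 knapsack problem consists of a capacity $B\in\mathbb N$ and $n$ items. Item $i$ has weight $w_i\in\mathbb N_{>0}$ and profit $p_i(\lambda)=a_i+\lambda b_i$, where $a_i,b_i\in\mathbb Z$ may have any sign and $\lambda\in\mathbb R$ is a parameter. A *packing* is a set $S$ of items of total weight at most $B$. With $p_S:=\sum_{i\in S}p_i$, the *optimal value function* is

$$F(\lambda):=\max\{p_S(\lambda): S\text{ is a packing}\}.$$

We use the same terms when the packings form any *independence system*, i.e., a nonempty family of item sets that is closed under taking subsets.

A solution of the parametric problem, which we call a *schedule*, partitions $\mathbb R$ into finitely many intervals and assigns a packing to each of them. It is *$\rho$-approximate* if every packing $S$ satisfies $p_S\ge\rho F$ on its interval.

The complexity of a schedule is usually measured by its number of intervals. If $\lambda$ is a time or a drifting price, however, the effort of following a schedule lies in moving items into and out of the knapsack. We say that an item is *inserted $r$ times* if the packings containing it form $r$ maximal runs of consecutive packings. Let $r(\epsilon)$ be the least $r$ such that every knapsack instance has a $(1-\epsilon)$-approximate schedule inserting each item at most $r$ times. Since $n$ is unrestricted, it is not clear that $r(\epsilon)$ is finite.

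Finiteness of $r(\epsilon)$ would be an approximate form of the nesting property of monotone parametric minimum cuts [4], where each node changes sides at most once. Literal nesting is impossible for the knapsack problem. If only one of three items with profits $1$, $K\lambda$, and $-K\lambda$ fits, then every ratio above $1/K$ forces the first item to enter and to leave again. One insertion and one removal per item is thus the strongest property one can hope for.

### 1.1. Previous work

Carstensen [2] showed that $F$ can have superpolynomially many breakpoints. An optimal schedule may therefore have to insert some item superpolynomially often. Even for matroids, the average number of insertions per item in optimal schedules is unbounded [9].

Giudici, Halffmann, Ruzika, and Thielen [1] gave the first parametric PTAS for the knapsack problem, and an FPTAS for nonnegative coefficients and positive $\lambda$. Holzhauser and Krumke [3] obtained an FPTAS for arbitrary signs, which computes a $(1-\epsilon)$-approximate schedule with $\mathcal O(n^2/\epsilon)$ intervals in $\mathcal O(n^4/\epsilon^2)$ time. General methods for parametric approximation under nonnegativity assumptions are developed in [5–7]; see also the survey [8]. These works bound the number of solutions. To our knowledge, the number of insertions of an individual item has not been studied in parametric approximation.

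Changes to a knapsack solution have been counted in other models. The closest result is due to Kumabe and Yoshida [10], who maintain a $(1-\epsilon)$-approximation with expected amortized recourse $\mathcal O(\frac1\epsilon\log\frac1\epsilon)$ when items with fixed profits arrive in random order. Our bound has the same order, but it concerns varying profits and holds deterministically for each item. The multistage knapsack problem [11] rewards similar consecutive packings in its objective, and online knapsack with limited recourse is studied in [12].

Some of our ingredients are standard. Sweeping along a convex curve and keeping each solution as long as possible is a common way to approximate the curve (cf. [13]). The square root in Lemma 2 is the familiar one from piecewise linear approximation (cf. [14]). Section 4 adapts the doubling strategy and the lower bound of 4 for online bidding (cf. [15]).

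### 1.2. Our contribution

Write $\Lambda:=\frac1\epsilon\ln\frac1\epsilon$. Our main result is that, for $0<\epsilon\le\frac12$,

$$(1-\epsilon)\Lambda-1\;\le\; r(\epsilon)\;\le\;(1+\mathcal O(\sqrt\epsilon))\,\Lambda .$$

The upper bound (Section 2) holds for every independence system with affine profits. For the knapsack problem, it is achieved by an FPTAS. The lower bound (Section 3) uses only the weights 1, 2, and 3. With general weights, it persists up to lower-order terms for the average number of insertions per item.

Section 4 treats the other end of the trade-off. Every independence system has a $1/3$-approximate schedule in which no removed item ever returns, whereas no ratio above $(\sqrt5-1)/2$ can be guaranteed under this restriction. If the packings must be pairwise disjoint, the best possible ratio is exactly $1/4$.

Section 5 shows that matroids, and in particular knapsack instances with unit weights, need quadratically fewer insertions, up to a logarithmic factor. For this last result we only claim existence of the schedule.

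## 2. Obtaining a parametric FPTAS with few insertions

In this section, the packings form an arbitrary independence system. The function $F$ is nonnegative, convex, and piecewise linear, so it attains its minimum. Moreover, every item of a packing that is optimal at $\lambda$ has nonnegative profit at $\lambda$. Our construction starts from the following procedure.

**Algorithm 1.** Lazy sweep.

**Input:** A point $t_0$ such that $F$ is nondecreasing on $[t_0,\infty)$, and tolerances $\eta_0,\eta_1,\ldots\in(0,1)$.

**Output:** Points $t_0<t_1<\cdots$ and a packing $O_j$ for each interval $[t_j,t_{j+1})$.

1. **for** $j=0,1,2,\ldots$ as long as $t_j<\infty$ **do**
2. &emsp;Choose a packing $O_j$ that is optimal on $[t_j,t_j+\delta]$ for some $\delta>0$
3. &emsp;Let $L_j:=p_{O_j}$ and let $\beta_j$ be the slope of $L_j$
4. &emsp;Set $t_{j+1}:=\sup\{\lambda\ge t_j: L_j(\lambda)\ge(1-\eta_j)F(\lambda)\}$
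5. **end for**

By convexity, $L_j\ge(1-\eta_j)F$ on all of $[t_j,t_{j+1})$. Each iteration advances at least to the end of the current linear piece of $F$. Hence the lines $L_j$ are distinct and the algorithm terminates. If $t_{j+1}<\infty$, the affine function $L_j-(1-\eta_j)L_{j+1}$ is nonnegative at $t_j$ and zero at $t_{j+1}$. Therefore,

$$L_j\le(1-\eta_j)L_{j+1}\ \text{ on }[t_{j+1},\infty),\qquad 0\le\beta_j\le(1-\eta_j)\beta_{j+1}. \tag{1}$$

Algorithm 1 alone does not limit how often an item is inserted. The key observation is that the items of $O_j$ that have been profitable for many iterations are *jointly* negligible, however many of them there are. This will follow from (1) and the next lemma. For $0<\eta\le\frac12$, let

$$m(\eta):=\left\lceil 12\,\eta^{-1/2}\ln\tfrac1\eta\right\rceil+2 .$$

**Lemma 2.** *Let $m=m(\eta)$. Suppose that $\eta_u,\ldots,\eta_{u+m-1}\ge\eta$ and $t_{u+m}<\infty$. Then:*

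*(a) $F(t_u)\le\eta^2\beta_{u+m}(t_{u+m}-t_u)$.*

*(b) Every packing $T$ with $p_T(t_u)\ge0$ satisfies $p_T\le L_{u+m}$ on $[t_{u+m},\infty)$.*

**Proof.** We may assume that $u=0$. For (b), it suffices to show $L_m(t_0)\le0$, since $p_T-L_m$ is then nonnegative at $t_0$ and nonpositive at $t_m$. Put $F_k:=F(t_k)$ and $y_k:=\beta_k(t_k-t_0)$. Both claims are immediate if $F_0=0$, so let $F_0>0$.

The sequences $(F_k)$ and $(y_k)$ are nondecreasing. From $L_k(t_0)\le F_0$ we get $y_k\ge F_k-F_0$. Since $F_0\le L_0(t_1)\le(1-\eta)F_1$, this gives $y_1\ge\eta F_0$.

Let $1\le k<m$ and $\Delta:=t_{k+1}-t_k$. The function $L_{k+1}-L_k$ is nonpositive at $t_k$ and equals $\eta_kF_{k+1}$ at $t_{k+1}$. Together with $L_k\le F$, this yields

$$(\beta_{k+1}-\beta_k)\Delta\ge\eta F_k,\qquad \beta_k\Delta\le F_{k+1}-F_k .$$

If $\beta_{k+1}\le(1+\sqrt\eta)\beta_k$, these inequalities imply $F_{k+1}\ge(1+\sqrt\eta)F_k$. Otherwise, $y_{k+1}\ge(1+\sqrt\eta)y_k$. In both cases, the product $y_kF_k$ grows by a factor of at least $1+\sqrt\eta\ge e^{\sqrt\eta/2}$. Thus,

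$$y_{m-1}F_{m-1}\ge\eta^{-6}y_1F_1\ge\eta^{-5}F_0^2 .$$

If we had $y_{m-1}<\eta^{-2}F_0$, then $F_{m-1}\le y_{m-1}+F_0<\eta^{-3}F_0$, contradicting this bound. Hence $y_m\ge y_{m-1}\ge\eta^{-2}F_0$, which proves (a). Finally, $L_m(t_{m-1})\le L_{m-1}(t_{m-1})$ and (1) give

$$L_m(t_0)\le L_{m-1}(t_0)-(\beta_m-\beta_{m-1})(t_{m-1}-t_0)\le F_0-\eta\, y_{m-1}\le0 .\qquad\square$$

We will delete old items from the packings $O_j$. The permitted error $\epsilon$ must then cover both the tolerance of the sweep and the deleted profit. We therefore use the full tolerance until the first deletion, reduce it sharply at that moment, and let it recover afterwards.

We may assume that $\epsilon$ is below a sufficiently small absolute constant, since larger values can be replaced by that constant. Set

$$\theta:=1/\lceil\epsilon^{-1/2}\rceil,\qquad g:=1+\tfrac45\epsilon,\qquad m_0:=m(\epsilon),\qquad m_1:=m(\theta\epsilon/2),$$

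and let $h$ be the least integer with $(1-\epsilon)^{h-m_0}\le\epsilon(1-\theta)$. Then

$$h=m_0+\Lambda\pm\mathcal O(\epsilon^{-1/2})=(1\pm\mathcal O(\sqrt\epsilon))\Lambda,\qquad m_1=\mathcal O(\epsilon^{-3/4}\log\tfrac1\epsilon)=o(h).$$

The construction has three steps.

**I** Define the increasing sequence

$$\Phi_j:=(1-\epsilon)^{-j}\ \text{ for } j\le h,\qquad \Phi_j:=\Phi_h\,(1-\theta+\theta g^{\,j-h})\ \text{ for } j\ge h,$$

and the tolerances $\eta_j:=1-\Phi_j/\Phi_{j+1}$. Then $\eta_j=\epsilon$ for $j<h$, and $\eta_j\ge\theta(g-1)/g\ge\theta\epsilon/2$ for $j\ge h$.

**II** Run Algorithm 1 with these tolerances from a minimizer $t_0$ of $F$. For $j<h$, let $T_j:=\emptyset$. For $j\ge h$, let

$$u(j):=\max\{0,j-2h\},\qquad T_j:=\{i\in O_j: p_i(t_{u(j)})\ge0\}.$$

Assign the packing $S_j:=O_j\setminus T_j$ to $[t_j,t_{j+1})$.

**III** Treat $(-\infty,t_0)$ in the same way, sweeping from $t_0$ to the left.

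We first count insertions. Recall that $i\in O_j$ implies $p_i(t_j)\ge0$.

- Suppose that $p_i(t_0)\ge0$. If $i\in O_j$ with $j\ge h$, then $p_i\ge0$ on $[t_0,t_j]$, so $i\in T_j$. Hence $i$ occurs only in the first $h$ packings on either side of $t_0$.
- Suppose that $p_i(t_0)<0$. Then $i$ occurs on at most one side of $t_0$, say the right. If $i\in S_k$ and $i\in O_j$ with $j\ge k+2h$, then $k\le u(j)\le j$, so again $i\in T_j$.

Every item is thus confined to $2h$ consecutive packings and is inserted at most $h$ times.

Next, we verify the approximation guarantee, which is clear for $j<h$. Let $j\ge h$ and $u:=u(j)$. Put $m:=m_0$ if $u=0$ and $m:=m_1$ otherwise. Then $u+m\le j$, and Lemma 2(b) applies to $T_j$. Combining it with (1), we obtain

$$p_{T_j}\le L_{u+m}\le\frac{\Phi_{u+m}}{\Phi_j}L_j\quad\text{on }[t_j,\infty).$$

Consequently, on $[t_j,t_{j+1})$,

$$p_{S_j}\ge\Big(1-\frac{\Phi_{u+m}}{\Phi_j}\Big)(1-\eta_j)F=\frac{\Phi_j-\Phi_{u+m}}{\Phi_{j+1}}\,F .$$

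It remains to show that

$$\Phi_{u+m}\le\Phi_j-(1-\epsilon)\Phi_{j+1}. \tag{2}$$

Since $(1-\epsilon)g\le1-\epsilon/5$, the right-hand side of (2) satisfies

$$\Phi_h\Big(\epsilon(1-\theta)+\theta g^{\,j-h}\big(1-(1-\epsilon)g\big)\Big)\ge\max\Big\{\epsilon(1-\theta)\Phi_h,\ \frac\epsilon5\Phi_j\Big\}.$$

If $u=0$, then $\Phi_{m_0}\le\epsilon(1-\theta)\Phi_h$ by the choice of $h$, and (2) follows. If $u>0$, we use that $\Phi_l\le g^{\,l-h}\Phi_h$ for all $l\ge0$ and that $\Phi_j\ge\theta g^{\,j-h}\Phi_h$. This gives

$$\frac{\Phi_{u+m_1}}{\Phi_j}\le\theta^{-1}g^{-(2h-m_1)}=\epsilon^{-1/2+8/5+o(1)}\le\frac\epsilon5$$

for all sufficiently small $\epsilon$, independently of the instance. So (2) holds in this case as well.

Finally, we turn to the running time. The construction uses $F$, which is hard to compute, but it can be applied to a smaller independence system instead. Let $\mathcal A$ be the list of packings of any $\alpha$-approximate schedule, and admit only subsets of members of $\mathcal A$. The optimal value function of this system is

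$$F_{\mathcal A}(\lambda)=\max_{A\in\mathcal A}\ \sum_{i\in A}\max\{p_i(\lambda),0\}\ \ge\ \alpha F(\lambda).$$

It is the upper envelope of at most $(n+1)|\mathcal A|$ explicitly known lines. Each point $t_{j+1}$ is determined by two of these lines and by $\eta_j$, so all numbers have polynomial length for rational $\epsilon$. Steps I–III thus turn $\mathcal A$ into a $(1-\epsilon)\alpha$-approximate schedule in polynomial time.

For the knapsack problem, we obtain $\mathcal A$ from the FPTAS of [3] with precision $\epsilon^2$, and we run Steps I–III with $\epsilon-\epsilon^2$ in place of $\epsilon$. This changes $\Lambda$ by only $\mathcal O(\log\frac1\epsilon)$. We arrive at the following result.

**Theorem 3.** *Let $0<\epsilon\le\frac12$. Every independence system with affine profits has a $(1-\epsilon)$-approximate schedule that inserts each item at most $(1+\mathcal O(\sqrt\epsilon))\frac1\epsilon\ln\frac1\epsilon$ times, where the hidden constant is absolute. For the parametric 0–1 knapsack problem, such a schedule can be computed in time polynomial in the input size and $1/\epsilon$.*

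In particular, all packings of the schedule together can be stored as $\mathcal O(\frac n\epsilon\log\frac1\epsilon)$ pairs of an item and an interval.

## 3. A matching lower bound

We now show that the leading term in Theorem 3 cannot be improved. The instance has one light item that alternately fits and does not fit next to the currently best heavy item.

**Proposition 4.** *Let $0<\epsilon<1$ and let $r\ge1$ be an integer with $(1-\epsilon)^{r+1}>\epsilon$. Then there is a knapsack instance with $2r+2$ items, capacity 3, and weights in $\{1,2,3\}$ for which every $(1-\epsilon)$-approximate schedule inserts some item at least $r+1$ times.*

**Proof.** Let $\rho:=1-\epsilon$. Choose rational numbers $\gamma>1/\rho$ with $\epsilon\gamma^{r+1}<1$ and $\delta\in(0,1)$ with $(1-\delta)\rho\gamma>1$. For $-r\le j\le r$, put

$$\lambda_j:=\operatorname{sgn}(j)\,(1-\delta^{|j|}),\qquad V_j:=\gamma^{|j|+1}.$$

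Define affine functions by $P_0:\equiv V_0$ and, for $j>0$,

$$P_j(\lambda):=V_j\,\frac{\lambda-\lambda_{j-1}}{\lambda_j-\lambda_{j-1}},\qquad P_{-j}(\lambda):=P_j(-\lambda).$$

Then $P_j(\lambda_j)=V_j$. We claim that $P_j(\lambda_l)<\rho V_l$ whenever $l\ne j$. For $j=0$, this follows from $\rho\gamma>1$. For $j>0$, we have $P_j(\lambda_l)\le0$ if $l<j$, while for $l>j$,

$$P_j(\lambda_l)\le P_j(1)=\frac{V_j}{1-\delta}<\rho\gamma V_j\le\rho V_l .$$

The case $j<0$ is symmetric.

The instance has an item $z$ of weight 1 and constant profit 1, and items $j=-r,\ldots,r$. Item $j$ has weight 2 and profit $P_j-1$ if $r-j$ is even, and weight 3 and profit $P_j$ otherwise. No two of the items $j$ fit together, and $F(\lambda_l)\ge V_l$. By the claim and $1<\rho V_l$, every packing that is $\rho$-approximate at $\lambda_l$ contains item $l$.

If $r-l$ is odd, this leaves no room for $z$. If $r-l$ is even, item $l$ alone has profit $V_l-1<\rho V_l$ because $\epsilon V_l<1$, so $z$ must be packed. Thus $z$ is present at $r+1$ of the points $\lambda_l$ and absent at the $r$ points between them. $\square$

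Proposition 4 implies $(1-\epsilon)^{r(\epsilon)+1}\le\epsilon$. Using $\ln\frac1{1-\epsilon}\le\frac\epsilon{1-\epsilon}$ and Theorem 3, we obtain:

**Corollary 5.** *For $0<\epsilon\le\frac12$, we have $(1-\epsilon)\Lambda-1\le r(\epsilon)\le(1+\mathcal O(\sqrt\epsilon))\Lambda$, where $\Lambda=\frac1\epsilon\ln\frac1\epsilon$.*

Note that averaging over the items does not help. Replace $z$ by $N$ items of weight 1 and profit $1/N$, and multiply the capacity and all other weights by $N$. At $\lambda_l$, none of the new items is packed if $r-l$ is odd. If $r-l$ is even, at least $(1-\epsilon V_l)N\ge(1-\gamma^{|l|-r})N$ of them are packed. The total number of insertions is therefore at least

$$N\Big(r+1-\frac{2}{1-\gamma^{-2}}\Big)\ge N\Big(r+1-\frac2\epsilon\Big).$$

For the largest admissible $r$ and large $N$, the average number of insertions per item is at least $\Lambda-\mathcal O(1/\epsilon)$.

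## 4. Inserting every item at most once

We say that a schedule has *span $s$* if each item is confined to $s$ consecutive packings. Span 2 implies that every item is inserted at most once. Span 1 means that the packings are pairwise disjoint.

**Theorem 6.** *Every independence system with affine profits has a $\frac13$-approximate schedule of span 2 and a $\frac14$-approximate schedule of span 1. For the parametric 0–1 knapsack problem, these ratios can be achieved up to a factor $1-\epsilon$ in time polynomial in the input size and $1/\epsilon$.*

**Proof.** Let $s\in\{1,2\}$ and $\rho:=1/(5-s)$. Discard all items that belong to no packing. If all slopes $b_i$ vanish, one packing suffices. Otherwise, after replacing $\lambda$ by $-\lambda$ if necessary, some slope is negative.

Let $F^+$ and $F^-$ be the optimal value functions for the items with $b_i\ge0$ and with $b_i<0$, respectively. Then $F^+$ is nondecreasing, while $F^-$ is nonincreasing, unbounded, and eventually zero. So there is a point $t_0$ with $F^+(t_0)=F^-(t_0)=:M$. On $[t_0,\infty)$, we have

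$$F\le F^++F^-\le F^++M=:H .$$

We cover this half-line using only items with $b_i\ge0$. The other half-line is covered symmetrically using only items with $b_i<0$.

Let $S_0$ be optimal for $F^+$ at $t_0$. Given $S_j$ and $t_j$, put $\ell_j:=p_{S_j}$ and

$$t_{j+1}:=\sup\{\lambda\ge t_j:\ell_j(\lambda)\ge\rho H(\lambda)\}.$$

If $t_{j+1}<\infty$, choose a packing $O$ that is optimal for $F^+$ on some interval $[t_{j+1},t_{j+1}+\delta]$ with $\delta>0$, and set

$$S_{j+1}:=O\setminus\bigcup_{k\le j+1-s}S_k .$$

This rule guarantees span $s$. With $D_j:=M+\sum_{k<j}\ell_k$, we show by induction that

$$\ell_j(t_j)\ge\rho H(t_j)\qquad\text{and}\qquad \ell_j\ge D_j\ \text{ on }[t_j,\infty). \tag{3}$$

For $j=0$, this holds because $\ell_0$ is nondecreasing and $\ell_0(t_0)=M=H(t_0)/2$.

For the induction step, let $L:=M+p_O$. By the definition of $t_{j+1}$, the affine function $\rho L-\ell_j$ vanishes at $t_{j+1}$ and is positive to its right. All items of $S_k$ have nonnegative profit on $[t_k,\infty)$. Moreover, (3) gives $D_{j+2-s}\le(3-s)\ell_j$ on $[t_j,\infty)$. Hence, on $[t_{j+1},\infty)$,

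$$\ell_{j+1}\ \ge\ L-D_{j+2-s}\ \ge\ (5-s)\ell_j-(3-s)\ell_j\ =\ 2\ell_j\ \ge\ D_{j+1}.$$

As $\ell_j(t_{j+1})=\rho H(t_{j+1})\ge0$, this proves (3) for $j+1$.

The second inequality of the chain is strict for $\lambda>t_{j+1}$, so $S_{j+1}\neq\emptyset$. The process therefore stops after at most $sn+1$ packings. By (3) and the convexity of $H$, the packing $S_j$ is $\rho$-approximate on $[t_j,t_{j+1})$; empty intervals are omitted. The algorithmic claim follows by passing to $F_{\mathcal A}$ as in Section 2. $\square$

Proposition 4 with $r=1$ shows that one insertion per item cannot guarantee a ratio above $(\sqrt5-1)/2\approx0.618$. We do not know the exact threshold. For disjoint packings, Theorem 6 is tight, even when the capacity is not binding.

**Proposition 7.** *For every $\rho\in(\frac14,1]$, there is a knapsack instance with unit weights and $B=n$ for which no family of pairwise disjoint packings contains a $\rho$-approximate packing for every $\lambda$.*

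**Proof.** Fix numbers $1/\rho<\kappa'<\kappa<4$, and let $n$ be large in terms of them. Choose a rational $\delta>0$ with $1+4n\delta\le\min\{2,\rho\kappa'\}$. For $i=1,\ldots,n$, put

$$\lambda_i:=-\delta^i,\qquad p_i(\lambda):=1+4n\,\frac{\lambda-\lambda_i}{\delta^{i-1}} .$$

At $\lambda_l$, the items $i\le l$ have profit in $[1,1+4n\delta]$, and the items $i>l$ have profit at most $1-2n$. So $F(\lambda_l)\ge l$, and every packing containing an item $i>l$ has negative profit. A $\rho$-approximate packing at $\lambda_l$ is therefore a subset of $\{1,\ldots,l\}$ with at least $l/\kappa'$ elements.

Suppose that a family as in the statement exists. Starting from $l_1:=1$, let $X_j$ be a member that is $\rho$-approximate at $\lambda_{l_j}$, and put $l_{j+1}:=\lfloor\kappa'|X_j|\rfloor+1$. Then $l_j<l_{j+1}\le4l_j$, so $X_j$ is defined whenever $4^{j-1}\le n$. Also $|X_{j+1}|>|X_j|$. Hence $|X_j|\ge j$, and the sets $X_j$ are distinct and thus disjoint.

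With $\sigma_j:=|X_1|+\cdots+|X_j|$, it follows that

$$\sigma_{j+1}\le l_{j+1}\le(\kappa'+1/j)\,|X_j|\le\kappa(\sigma_j-\sigma_{j-1})$$

for all $j\ge\max\{2,1/(\kappa-\kappa')\}$. For these $j$, the ratios $R_j:=\sigma_j/\sigma_{j-1}>1$ satisfy

$$R_{j+1}\le\kappa(1-1/R_j)\le\min\{\kappa,\ \tfrac\kappa4R_j\}.$$

They thus fall below 1 after a number of steps that depends only on $\kappa$ and $\kappa'$. For large $n$, this is a contradiction. $\square$

## 5. Unit weights and matroids

The instance of Proposition 4 depends on items of different weights. With unit weights, the packings are the independent sets of a matroid. In a matroid, an item with positive profit that the greedy algorithm has rejected can return only after it overtakes another item. We exploit this by slightly tilting the profit lines of old items so that they never overtake again.

**Theorem 8.** *Let $0<\epsilon\le\frac12$. If the packings are the independent sets of a matroid and the profits are affine, there is a $(1-\epsilon)$-approximate schedule that inserts each item at most $2m(\epsilon/2)+2\in\mathcal O(\epsilon^{-1/2}\log\frac1\epsilon)$ times.*

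**Proof.** Let $\eta:=\epsilon/2$ and $m:=m(\eta)$, and let $\tau_0$ minimize $F$. By symmetry, it suffices to cover $[\tau_0,\infty)$ with at most $m+1$ insertions per item.

We proceed in rounds $q=0,1,\ldots$. Round $q$ has its own affine profits $p_i^q$, with optimal value function $F^q$, where $p_i^0:=p_i$. It performs $m$ iterations of Algorithm 1 for $F^q$, starting at $\tau_q$ and with all tolerances equal to $\eta$, and uses the packings $O_j$ unchanged. Each $O_j$ is chosen by the greedy algorithm at a point immediately to the right of $t_j$. The greedy algorithm scans the items of positive profit in order of nonincreasing profit, breaking ties by index.

If the sweep reaches $\infty$, we stop. Otherwise, we set $\tau_{q+1}:=t_m$ and

$$p_i^{q+1}(\lambda):=p_i^q(\lambda)+\max\{p_i^q(\tau_q),0\}\cdot\frac{\lambda-\tau_{q+1}}{\tau_{q+1}-\tau_q}.$$

Then

$$p_i^{q+1}(\tau_{q+1})=p_i^q(\tau_{q+1}),\qquad p_i^{q+1}(\tau_q)=\min\{p_i^q(\tau_q),0\}. \tag{4}$$

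In particular, $F^{q+1}(\tau_q)=0$. So $F^{q+1}$ is nondecreasing on $[\tau_{q+1},\infty)$, as Algorithm 1 requires.

*Approximation guarantee.* Let $K_q$ be the line that agrees with $F^q$ immediately to the right of $\tau_{q+1}$, and let $\beta$ be its slope. For every packing $S$, Lemma 2(a) gives

$$\sum_{i\in S}\max\{p_i^q(\tau_q),0\}\le F^q(\tau_q)\le\eta^2\beta\,(\tau_{q+1}-\tau_q).$$

Since $K_q(\tau_{q+1})\ge0$, it follows that

$$0\le p_S^{q+1}-p_S^q\le\eta^2K_q\quad\text{on }[\tau_{q+1},\infty). \tag{5}$$

Thus $F^{q+1}\ge F^q$ on $[\tau_{q+1},\infty)$, with equality at $\tau_{q+1}$. On this half-line, the first line $L_0$ of round $q+1$ is therefore at least $K_q$. By (1), we get $K_q\le(1-\eta)K_{q+1}$ on $[\tau_{q+2},\infty)$.

Consequently, $K_k\le(1-\eta)^{q-1-k}F^q$ on $[\tau_q,\infty)$ for all $k<q$. Summing (5) over the rounds $k<q$ yields $p_S^q-p_S\le\eta F^q$ on $[\tau_q,\infty)$. Each packing $S$ of round $q$ hence satisfies

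$$p_S\ge(1-2\eta)F^q\ge(1-\epsilon)F$$

on its interval.

*Number of insertions.* Let item $i$ be first used in round $k$. If this is the last round, there is nothing to show. Otherwise, $p_i^k$ is positive somewhere in $[\tau_k,\tau_{k+1}]$.

Suppose first that $p_i^k(\tau_{k+1})\le0$. Then $p_i^k(\tau_k)>0$. By (4), the line $p_i^{k+1}$ is nonpositive on $[\tau_k,\infty)$. It is never modified again, and $i$ is never used again.

Now suppose that $p_i^k(\tau_{k+1})>0$. By (4) and induction, $p_i^q$ is a positive multiple of $\lambda-\tau_{q-1}$ in every round $q\ge k+2$. Every other item $i'$ has $p_{i'}^q(\tau_{q-1})\le0$, so the ratio $p_{i'}^q/p_i^q$ is nondecreasing on $[\tau_q,\infty)$. By (4), this ratio does not jump between rounds. From round $k+2$ on, the set of items preceding $i$ in the greedy order can therefore only grow.

The greedy algorithm rejects $i$ exactly if these items span $i$. Hence, once $i$ is rejected in a round $q\ge k+2$, it never returns. Rounds $k$ and $k+1$ contain at most $2m$ packings, so $i$ is inserted at most $m+1$ times.

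Finally, consecutive packings within a round are distinct. The bound on the insertions thus also shows that there are only finitely many rounds. $\square$

The exponent of $\epsilon$ in Theorem 8 is optimal already for unit weights.

**Proposition 9.** *Let $r\ge1$ be an integer with $4r(r+1)\epsilon<1$. Then there is a knapsack instance with $2r+1$ items of unit weight for which every $(1-\epsilon)$-approximate schedule inserts some item at least $r+1$ times.*

**Proof.** Let $B:=r+1$. Take an item $z$ with constant profit 1 and, for each $l=1,\ldots,r$, two items with profits $\lambda-4(l-1)$ and $4l-\lambda$. At the points $\lambda\in\{0,2,\ldots,4r\}$, the profits of the items other than $z$ are even integers not exceeding $4r$. So $F(\lambda)\le4r(r+1)<1/\epsilon$, and by integrality every $(1-\epsilon)$-approximate packing at these points is optimal.

If $\lambda$ is divisible by 4, exactly $r$ items other than $z$ have positive profit, so $z$ must be packed. At the remaining points, $r+1$ items have profit at least 2, so $z$ must be left out. $\square$

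## References

[1] A. Giudici, P. Halffmann, S. Ruzika, C. Thielen, Approximation schemes for the parametric knapsack problem, Inf. Process. Lett. 120 (2017) 11–15.

[2] P.J. Carstensen, Complexity of some parametric integer and network programming problems, Math. Program. 26 (1) (1983) 64–75.

[3] M. Holzhauser, S.O. Krumke, An FPTAS for the parametric knapsack problem, Inf. Process. Lett. 126 (2017) 43–47.

[4] G. Gallo, M.D. Grigoriadis, R.E. Tarjan, A fast parametric maximum flow algorithm and applications, SIAM J. Comput. 18 (1) (1989) 30–55.

[5] C. Bazgan, A. Herzel, S. Ruzika, C. Thielen, D. Vanderpooten, An approximation algorithm for a general class of parametric optimization problems, J. Comb. Optim. 43 (2022) 1328–1358.

[6] S. Helfrich, A. Herzel, S. Ruzika, C. Thielen, An approximation algorithm for a general class of multi-parametric optimization problems, J. Comb. Optim. 44 (2022) 1459–1494.

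[7] L. Nemesch, S. Ruzika, C. Thielen, A. Wittmann, An adaptive algorithm for the approximation of general linear-parametric optimization problems, arXiv:2606.17552, 2026.

[8] L. Nemesch, S. Ruzika, C. Thielen, A. Wittmann, A survey of exact and approximation algorithms for linear-parametric optimization problems, arXiv:2501.11544, 2025.

[9] D. Eppstein, Geometric lower bounds for parametric matroid optimization, Discrete Comput. Geom. 20 (1998) 463–476.

[10] S. Kumabe, Y. Yoshida, Average sensitivity of the knapsack problem, arXiv:2405.13343, 2024.

[11] E. Bampis, B. Escoffier, A. Teiller, Multistage knapsack, in: Proceedings of the 44th International Symposium on Mathematical Foundations of Computer Science, MFCS, 2019, Article 22.

[12] H.-J. Böckenhauer, R. Klasing, T. Mömke, P. Rossmanith, M. Stocker, D. Wehner, Online knapsack with removal and recourse, J. Comput. Syst. Sci. 155 (2026) 103697.

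[13] I. Diakonikolas, M. Yannakakis, Succinct approximate convex Pareto curves, in: Proceedings of the 19th ACM–SIAM Symposium on Discrete Algorithms, SODA, 2008, pp. 74–83.

[14] G. Rote, The convergence rate of the sandwich algorithm for approximating convex functions, Computing 48 (1992) 337–361.

[15] M. Chrobak, C. Kenyon, J. Noga, N.E. Young, Incremental medians via online bidding, Algorithmica 50 (2008) 455–478.
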